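# A Sharp Threshold for the Generic Design of Resilient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a solver for a system without failures suffices to design the system against $k$ failures. We consider monotone systems with $n$ failable components and nonnegative linear costs. The worst-case answer depends on the integrality gap $\rho$ of the covering relaxation of the failure-free problem.

If $\rho<1+1/k$, the resilience inequalities of Pfetsch and Schmitt have integrality gap $O(k\log n/(k+1-\rho k))$, and a randomized algorithm attains this ratio using the failure-free solver. For fixed $k$ and $\rho$ in this range, the three-level design problem also has an exact single-level formulation with $O(\log n)$ copies of the system.

At $\rho=1+1/k$, for every fixed $k$, the gap can be $\Omega(n/\log n)$. Moreover, no algorithm that accesses the system only through exact optimization oracles achieves ratio $n^{1-\varepsilon}$ with $\exp(n^{\varepsilon/2})$ calls.

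If designs for $k$ failures are compared with the relaxation for $K\ge k$ failures, the threshold is $\rho=(K+1)/k$. For every fixed rational $\rho$ below it, the worst-case gap has order $k/(K+1-\rho k)$, up to a factor $\log n$.

**Keywords:** resilient design, multi-level optimization, integrality gap, ideal clutters, oracle complexity

## 1 Introduction

A resilient design has to remain operable after any $k$ of its components fail. Pfetsch and Schmitt [20] gave a generic method for finding cheapest such designs. It describes resilience by linear inequalities, which are separated by repeatedly optimizing over the operating states of the system. This raises three questions. How strong are the inequalities? How many solver calls are needed? Could other generic inequalities do much better?

We answer these questions in terms of one parameter of the failure-free system. Let $E=U\,\dot\cup\,S$ consist of $n=|U|\ge2$ *failable* and $m=|S|$ *safe* components. A *system* is a family $\mathcal A\subseteq 2^E$ of *operable* sets that is closed under supersets, with $E\in\mathcal A$ and $\emptyset\notin\mathcal A$. In the model of [20], a set is operable if it contains the components used by some point of the recourse set $\tilde{\mathcal X}$, which may be mixed-integer and nonconvex.

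A design $D\subseteq E$ is *$k$-resilient* if $D\setminus F\in\mathcal A$ for all $F\subseteq U$ with $|F|\le k$. For costs $c\ge0$, let $\mathrm{OPT}_k$ be the least cost of such a design.

A *cut* is a set that meets every operable set. Writing $x(B)=\sum_{e\in B}x_e$, the inequalities of [20, Lemma 2.4] for $K$ failures give the bound

$$
\mathrm{LP}_K=\min\{c^\top x: x\in[0,1]^E,\ x(B\cap U)+(K+1)\,x(B\cap S)\ge K+1\ \text{ for all cuts } B\}.
$$

Without failures, the corresponding polyhedron is

$$
Q=\{z\in\mathbb R^E_{\ge0}: z(B)\ge1\ \text{ for all cuts } B\}.
$$

The *nominal gap* of the system is the least $\rho\ge1$ such that

$$
\min_{A\in\mathcal A}w(A)\le\rho\min_{z\in Q}w^\top z\qquad\text{for all }w\ge0.
$$

Systems with nominal gap 1 are called *ideal*.

Our results have the following scope.

1. As in [20], components may be switched off, and any $k$ failable components may fail together.
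2. The approximation results assume nonnegative linear costs and no first-level constraints besides resilience. The reformulation in Section 3.3 needs neither assumption.
3. The lower bounds are worst-case statements. A particular system with a large nominal gap may still be easy.

### 1.1 Contribution and Outline

Let $1\le k\le K$ be integers, let $\rho\ge1$ be rational, and define the *slack*

$$s=K+1-\rho k.$$

The case $K=k$ is the ordinary integrality gap. Larger $K$ covers systems with arbitrary nominal gap. For systems with nominal gap at most $\rho$ and $m=0$, we prove the following bounds on the worst case of $\mathrm{OPT}_k/\mathrm{LP}_K$.

| | upper bound | lower bound |
|---|---|---|
| $s>0$ | $O(\rho k\log n/s)$ (Theorem 3.2) | $\Omega(k/s)$ for fixed $\rho$ (Theorem 5.2) |
| $s\le0$ | $n$ (Section 2) | $\Omega(n/(K^2\log n))$ (Theorem 4.3) |

For fixed $k$ and $K$, the gap therefore jumps from at most logarithmic to almost linear at exactly $\rho=(K+1)/k$. The same threshold governs generic algorithms.

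- **Below the threshold**, the upper bound is attained by a randomized algorithm. For fixed $k,K,\rho$ and polynomially bounded integer costs, it makes $O(\log n\log\log n)$ solver calls.
- **For $\rho<1+1/k$**, the three-level problem has an exact single-level formulation (Corollary 3.3). For ideal systems it uses $O(k^3\log n)$ copies of the system, in place of one copy per failure scenario.
- **At the threshold**, for fixed $k$ and $K$, even $\exp(n^{\varepsilon/2})$ exact oracle calls do not give ratio $n^{1-\varepsilon}$ (Theorem 4.4). This also limits every family of valid inequalities derived from such calls.
- **With safe components**, we quantify the two incomparable formulations of [20]. On ideal systems, their worst-case gaps have order $k^2$ and $k$, up to logarithmic factors (Theorem 5.3).

Section 2 collects basic facts, and Section 3 gives the algorithm. Section 4 constructs systems at the threshold. Section 5 treats tightness below the threshold and safe components.

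### 1.2 Literature Overview

Guarantees for fault-tolerant design usually exploit a particular structure. Examples are survivable networks [16], bulk-robust paths and matroid bases [3], and robust assignments [1]. For fault-tolerant paths, the running example of [20], Adjiashvili et al. [2] show that the scenario relaxation has gap $k+1$. Zhao, Tao and Xiao [24] solve this problem exactly for fixed $k$. General results on covering programs [17] lose the logarithm of the number of constraints, which can be linear in $n$ here.

Ideal systems include paths, arborescences, dijoins, $T$-joins and their blockers [9]. Idealness does not make the resilience relaxation integral, because of the bounds $x\le1$. Gerards and Laurent [13] characterize when this stronger integrality holds for binary clutters. Elbassioni [12] gives black-box reductions based on the nominal gap for uncertain *costs*. We are not aware of earlier bounds of this kind for component failures in arbitrary systems.

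Our upper bound combines established techniques. An LP-relative solver yields a convex decomposition [5], which we compute by multiplicative weights [4]. Unions of sampled solutions are used in [1, 10]. The closest arguments are those of Chalermsook, Grandoni and Laekhanukit [6] and Chen et al. [8] for group connectivity. There, the congestion of a tree embedding plays the role of $\rho$, and small loads make a sample unlikely to be destroyed by a given failure set.

Our main contribution is to show that this simple argument stops working exactly where all oracle methods do. The key construction is in Lemma 4.2. The oracle bound combines it with the standard technique of hiding a random set, as in [23].

## 2 Resilience and the Nominal Gap

A set is a cut if and only if its complement is not operable. Hence a set is operable if and only if it meets every cut. It follows that

$$
D\text{ is $k$-resilient}\iff\text{every cut }B\text{ has }B\cap D\cap S\ne\emptyset\text{ or }|B\cap D\cap U|\ge k+1. \tag{1}
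$$

This is Lemma 2.4 of [20]. Whenever we use $\mathrm{LP}_K$, we assume that it is feasible, that is, $E$ is $K$-resilient.

If $m=0$, then $\mathrm{OPT}_k\le n\,\mathrm{LP}_K$ for every system. To see this, keep the components with $x_e\ge1/n$. The discarded components have total $x$-value less than 1, so every cut retains more than $K$ components.

**Lemma 2.1.** *A system has nominal gap at most $\rho$ if and only if, for every $z\in Q$, there is a random operable set $A$ with $\Pr[e\in A]\le\rho z_e$ for all $e$.*

*Proof.* Such a set has expected weight at most $\rho w^\top z$ for every $w\ge0$. Conversely, suppose that no such set exists. Then $\rho z$ lies outside $\operatorname{conv}\{\chi^A:A\in\mathcal A\}+\mathbb R^E_{\ge0}$. A separating hyperplane gives $w\ge0$ with $\rho w^\top z<w(A)$ for all $A\in\mathcal A$. □

**Lemma 2.2.** *Let $\mathcal M$ be a nonempty family of nonempty subsets of $V$ with a totally unimodular incidence matrix, and let $\kappa\ge1$. Call a subset of $V\times[\kappa]$ operable if its projection to $V$ contains a member of $\mathcal M$. This system is ideal.*

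*Proof.* Let $z\in Q$, and let $\bar z_v$ be the sum of $z$ over the $\kappa$ copies of $v$. If $Y\subseteq V$ meets every member of $\mathcal M$, then $Y\times[\kappa]$ is a cut, so $\bar z(Y)\ge1$.

By total unimodularity and LP duality, there is a distribution on $\mathcal M$ that uses each $v$ with probability at most $\bar z_v$. Draw a member from it. For each of its elements, choose one copy with probability proportional to $z$. Now apply Lemma 2.1. □

## 3 Solution Algorithm Below the Threshold

A *$\rho$-solver* takes weights $w\ge0$ and returns an operable set $A$ with $w(A)\le\rho w^\top z$ for all $z\in Q$. If the nominal gap is at most $\rho$, then an exact solver for the lowest-level problem (16) of [20] is a $\rho$-solver. So is any $\rho$-approximation relative to $Q$.

Throughout this section, $s>0$ and $c$ is integral. Put

$$
\delta=\min\Big\{\frac12,\frac{s}{K+1}\Big\},\qquad \eta=\frac\delta4,\qquad W=\max\Big\{k,\frac1\eta\Big\},\qquad N=\Big\lceil\frac{2W\ln(n+1)}{\eta^2}\Big\rceil .
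$$

Then $\rho k/(K+1)\le1-\delta$ and $1/\delta\le2(K+1)/s$. Define

$$
C^*=\min\{c^\top z: z\in Q,\ z_e\le 1/(K+1)\text{ for all }e\in U\}.
$$

Dividing the failable coordinates of an optimal solution of $\mathrm{LP}_K$ by $K+1$ shows that

$$
C^*\le \mathrm{LP}_K,\qquad\text{and}\qquad C^*\le\frac{\mathrm{LP}_K}{K+1}\quad\text{if }m=0. \tag{2}
$$

### 3.1 Balancing Operating States

We look for cheap operable sets such that each failable component occurs in less than a $1/k$ fraction of them. For a guess $C>0$, define $n+1$ linear load functions

$$
\lambda_e(z)=kz_e\quad(e\in U),\qquad \lambda_0(z)=\frac{(1-\delta)\,c^\top z}{\rho C}.
$$

We apply them to sets through incidence vectors.

**Procedure Balance$(C)$.** Start with $v_i=1$ for all $i\in U\cup\{0\}$. For $t=1,\dots,N$:

1. Put $p=v/\sum_i v_i$. Call the $\rho$-solver with objective $\sum_i p_i\lambda_i+\eta\lambda_0$, and let $A_t$ be its answer.
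2. If the objective value of $A_t$ exceeds $1-3\eta$, stop and reject.
3. Multiply each $v_i$ by $1+\eta\lambda_i(A_t)/W$.

**Lemma 3.1.** *If $C\ge C^*$, the procedure does not reject. Whenever it does not reject, each $e\in U$ lies in at most $(1-\delta/2)N/k$ of the sets $A_t$, and their average cost is at most $3\rho C/2$.*

*Proof.* Suppose that $C\ge C^*$, and let $z$ attain $C^*$. Then $\rho\lambda_i(z)\le1-\delta=1-4\eta$ for every $i$. Each returned objective value is therefore at most $(1+\eta)(1-4\eta)\le1-3\eta$.

Now consider any run that does not reject. Step 2 gives $\lambda_0(A_t)\le1/\eta$, so all loads lie in $[0,W]$. It also shows that each iteration multiplies $\sum_i v_i$ by at most $\exp(\eta(1-3\eta)/W)$.

Let $G_i=\sum_t\lambda_i(A_t)$. Since $1+\eta u\ge(1+\eta)^u$ for $u\in[0,1]$, the final value of $v_i$ is at least $(1+\eta)^{G_i/W}$. Hence

$$
G_i\ln(1+\eta)\le W\ln(n+1)+N\eta(1-3\eta)\le N\eta\,(1-5\eta/2).
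$$

Using $\ln(1+\eta)\ge\eta(1-\eta/2)$, we obtain $G_i/N\le1-2\eta=1-\delta/2$.

For $i\in U$, this is the claimed frequency bound. For $i=0$, it bounds the average cost by $\rho C(1-\delta/2)/(1-\delta)\le3\rho C/2$. □

### 3.2 Constructing a Design

**Theorem 3.2.** *Let $s>0$. Using $O\big(N\log\log(\rho N(c(E)+2))\big)$ calls to a $\rho$-solver, one can draw a random design $D$ that is $k$-resilient with probability at least $1-4^{-k}$ and satisfies*

$$
\mathbb E\,c(D)\le O\Big(\frac{\rho k(K+1)\log n}{s}\Big)\,C^*.
$$

*The remaining work is polynomial in $N$ and the input size. In particular, every system with nominal gap at most $\rho$ and $m=0$ satisfies*

$$
\mathrm{OPT}_k\le O\Big(\frac{\rho k\log n}{s}\Big)\,\mathrm{LP}_K .
$$

*All implied constants are absolute.*

*Proof.* Consider the guesses $C_j=2^j/(2\rho N)$ for $j=0,1,\dots$, up to the first one that is at least $c(E)$. The last guess is accepted, since $C^*\le c(E)$.

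If $C_0$ is accepted, the sets $A_t$ have total cost at most $3/4$, and hence cost zero. Otherwise, binary search finds an accepted guess $C_j$ with $C_{j-1}$ rejected, so that $C_j<2C^*$. In both cases we obtain sets $A_1,\dots,A_N$ with the frequency bound of Lemma 3.1 and average cost at most $3\rho C^*$.

Let $D$ be the union of

$$M=\lceil 2k\delta^{-1}\ln(4(n+1))\rceil$$

independent uniform samples from this list. A fixed failure set meets at most a $1-\delta/2$ fraction of the list. There are at most $(n+1)^k$ failure sets. The probability that one of them meets every sample is thus at most

$$(n+1)^k e^{-M\delta/2}\le4^{-k}.$$

Moreover, $\mathbb E\,c(D)\le3M\rho C^*$, which is the stated bound. Conditioning on $D$ being resilient increases the expectation by a factor of at most $4/3$. The last assertion now follows from (2). □

For ideal systems with $m=0$, taking $K=k$ gives an $O(k\log n)$-approximation without enumerating failures. For arbitrary $\rho$ and $m=0$, taking $K+1\ge2\rho k$ gives $\mathrm{OPT}_k\le O(\log n)\,\mathrm{LP}_K$.

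For example, directed Steiner trees in planar digraphs have nominal gap $O(\log^2 t)$, where $t$ is the number of terminals [7]. The latter bound therefore holds for them with $K=O(k\log^2t)$.

### 3.3 Reformulation

Let $\mathcal X$ and $f$ be an arbitrary first-level feasible set and objective, as in [20]. The binary variables $x$ and $y$ select failable and safe components. Consider the problem

$$
\begin{aligned}
\min\ & f(x,y,u)\\
\text{s.t. }&(x,y,u)\in\mathcal X,\\
&(\tilde x^t,\tilde y^t,\tilde u^t)\in\tilde{\mathcal X},\quad \tilde x^t\le x,\quad \tilde y^t\le y, && t\in[N],\\
&k\sum_{t=1}^N\tilde x^t_e\le N-1, && e\in U.
\end{aligned}\tag{3}
$$

**Corollary 3.3.** *Suppose that the nominal gap is at most $\rho$ and that $s>0$. Every design feasible for (3) is $k$-resilient, and every $K$-resilient point of $\mathcal X$ extends to a feasible solution of (3). In particular, if $\rho<1+1/k$ and $K=k$, then (3) is an exact formulation of the three-level problem.*

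*Proof.* By the last constraint, $k$ failures affect at most $N-1$ of the operating states. Hence one state survives.

Conversely, let $D$ be $K$-resilient. Assign cost 0 to $D$ and cost 1 to all other components. Then $C^*=0$, so Balance$(1/(2\rho N))$ returns $N$ operable sets of cost zero, that is, subsets of $D$. Each failable component lies in fewer than $N/k$ of them. Choosing a point of $\tilde{\mathcal X}$ supported in each set gives a solution of (3). □

*Remark 1.* For $K=k=1$ and any fixed $\rho\in(1,2)$, logarithmically many states can be necessary. Take the vertex covers of the Kneser graph on the $t$-subsets of a $p$-set. The nominal gap is $2-2t/p$ by [22], and the full design is 1-resilient. Any $N$ covers with empty intersection yield an $N$-coloring, so $N\ge p-2t+2$ by [19]. This is $\Omega(\log n)$ when $p/t$ is fixed slightly above 2.

## 4 Systems at the Threshold

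In this section all components are failable. We construct systems with nominal gap at most $(K+1)/k$. They serve as examples whenever $s\le0$.

### 4.1 Stations with Backups

Write

$$K+1=qk+d\quad\text{with } q\ge1,\ 1\le d\le k,\qquad \theta=\frac{k}{K+1},\qquad \kappa=K+1-k.$$

Let $H$ be the disjoint union of *stations* $H_1,\dots,H_\ell$. Each station consists of $k$ cyclically ordered components. A *window* is a set of $d$ cyclically consecutive components of one station.

Let $\mathcal G_1,\dots,\mathcal G_\ell$ be ideal systems on a common ground set $L$, disjoint from $H$. We regard $\mathcal G_j$ as the backup for station $j$.

**Definition 4.1.** Station $j$ is *down* in $A\subseteq H\cup L$ if $A\cap H_j=\emptyset$. In the *station system*, $A$ is operable if the following conditions hold.

1. If station $j$ is down, then $A\cap L\in\mathcal G_j$.
2. At most $q$ stations are down.
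3. If exactly $q$ stations are down, then $A$ meets every window of every other station.

For $K=k$ we have $q=d=1$. Then either every station has a working component, or one station is replaced by its backup and all other stations are fully intact.

A set is operable if and only if it meets all sets of the following two types:

- **Type 1:** a station $H_j$ together with a cut of $\mathcal G_j$.
- **Type 2:** $q$ distinct stations together with a window of another station.

Thus the family is closed under supersets, and its cuts are exactly the supersets of these sets.

The next lemma shows that resilience requires all backups at once, while the nominal gap does not depend on how they interact.

**Lemma 4.2.** *Every station system has the following properties.*

*(a) Every $k$-resilient design $D$ satisfies $D\cap L\in\mathcal G_j$ for all $j$.*

*(b) Suppose that $x\in[0,1]^{H\cup L}$ equals 1 on $H$ and that $x(B)\ge\kappa$ for every cut $B$ of every $\mathcal G_j$. Then $x$ is feasible for $\mathrm{LP}_K$.*

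*(c) The nominal gap is at most $(K+1)/k$.*

*Proof.* For (a), let all of $H_j$ fail. For (b), sets of both types have $x$-value at least $K+1$.

For (c), fix $z\in Q$. We construct a random operable set that contains each component $e$ with probability at most $z_e/\theta$.

Put $a_j=z(H_j)$. Averaging the inequalities of type 2 over the $k$ rotations of a window gives

$$
a_{j_1}+\dots+a_{j_q}+\frac dk\,a_i\ge1\qquad\text{for distinct }j_1,\dots,j_q,i. \tag{4}
$$

Since $(q+d/k)\theta=1$, the set $I=\{j:a_j<\theta\}$ has at most $q$ elements. Let $a=\sum_{j\in I}a_j$.

*Stations in $I$.* Place consecutive arcs of lengths $a_j/\theta$, $j\in I$, around a circle of circumference 1. Draw a uniform point on the circle.

If arc $j$ contains the point, select one component of $H_j$, choosing $e$ with probability $z_e/a_j$. Overall, $e$ is then selected with probability $z_e/\theta$. If the arc does not contain the point, leave station $j$ down.

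Call the outcome an *emergency* if $q$ stations are left down. Its probability $\pi$ equals $1-a/\theta$ if $|I|=q$ and $a<\theta$, and is zero otherwise.

*Backups.* For $j\in I$, every cut of $\mathcal G_j$ has $z$-value at least $1-a_j>0$. If station $j$ is down, use Lemma 2.1 to add a random member of $\mathcal G_j$ that contains each $e\in L$ with probability at most $z_e/(1-a_j)$. Since $\theta\le1$, the total probability of selecting $e\in L$ is at most

$$
\sum_{j\in I}\frac{1-a_j/\theta}{1-a_j}\,z_e\le qz_e\le \frac{z_e}{\theta}.
$$

*Stations $i\notin I$.* Outside an emergency, select one component of $H_i$, choosing $e$ with probability $z_e/a_i$. If $\pi=0$, this suffices, because $a_i\ge\theta$.

Suppose that $\pi>0$, so $|I|=q$ and $a<1$. Every window of $H_i$ then has $z$-value at least $1-a$, and (4) gives $a_i\ge k(1-a)/d$.

In an emergency, arrange the components of $H_i$ in their cyclic order as half-open arcs of lengths $z_e$ on a circle of circumference $a_i$. Place $\lceil a_i/(1-a)\rceil$ equally spaced points with a uniform random offset. Select the components whose arcs contain a point.

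The spacing is at most $1-a$, so every window is met. Given an emergency, $e$ is selected with probability at most $z_e\big(1/(1-a)+1/a_i\big)$. Its total probability is therefore at most

$$
z_e\Big(\frac1{a_i}+\frac{\pi}{1-a}\Big)
\le z_e\,\frac{d/k+1-a/\theta}{1-a}
\le z_e\,\frac{1/\theta-a/\theta}{1-a}
=\frac{z_e}\theta .
$$

Here we used $1+d/k\le q+d/k=1/\theta$.

The selected set satisfies Definition 4.1, so Lemma 2.1 proves (c). □

### 4.2 Integrality Gap

We now choose backups that are individually cheap but jointly expensive. For an integer $b\ge K+1$, put $r=\lceil\log_2b\rceil$, $\ell=rb$ and $V=[\ell]$.

There are partitions $\Pi_1,\dots,\Pi_\ell$ of $V$, each into $b$ blocks of size $r$, such that

$$
\text{every set containing a block of each }\Pi_j\text{ has more than }\ell/4\text{ elements.} \tag{5}
$$

Indeed, choose the partitions independently and uniformly. A fixed set with at most $\ell/4$ elements contains a block of $\Pi_j$ with probability at most $b4^{-r}\le1/2$. It does so for all $j$ with probability at most $2^{-\ell}$, and there are fewer than $2^\ell$ such sets.

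Let $L=V\times[\kappa]$, and let $\mathcal G_j$ consist of the sets whose projection contains a block of $\Pi_j$. These systems are ideal by Lemma 2.2. Let $\mathcal A^0$ be the resulting station system, with cost 0 on $H$ and cost 1 on $L$. It has $n=(K+1)\ell$ components.

**Theorem 4.3.** *The system $\mathcal A^0$ has nominal gap at most $(K+1)/k$ and satisfies*

$$
\frac{\mathrm{OPT}_k}{\mathrm{LP}_K}\ge\frac{b}{4\kappa}\ge\frac{n}{4K(K+1)\log_2n}.
$$

*Proof.* The bound on the nominal gap is Lemma 4.2(c). By Lemma 4.2(a) and (5), we have $\mathrm{OPT}_k>\ell/4$.

Every cut of $\mathcal G_j$ contains all $\kappa$ copies of some element of each block. By Lemma 4.2(b), the vector equal to 1 on $H$ and $1/b$ on $L$ is feasible for $\mathrm{LP}_K$. Its cost is $\kappa\ell/b$, which proves the first inequality. The second uses $\kappa\le K$ and $r\le\log_2n$. □

### 4.3 Complexity

We next show that stronger generic methods cannot close this gap. Consider algorithms that know the components and costs, but access the system only through two oracles. Given weights $w\ge0$, one returns a minimum-weight operable set and the other returns a minimum-weight cut. Ties may be broken adversarially. Computation between calls is unrestricted.

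These oracles solve problems (16) and (15) of [20] exactly. Variable fixings can be simulated by zero or sufficiently large weights.

**Theorem 4.4.** *Fix $1\le k\le K$ and $\varepsilon\in(0,1)$. For infinitely many $n$, the following holds for every randomized algorithm that makes at most $\exp(n^{\varepsilon/2})$ oracle calls.*

*There is a system with $n$ failable components, nominal gap at most $(K+1)/k$ and $\mathrm{OPT}_K<\infty$ on which the algorithm returns a $k$-resilient design of cost at most $n^{1-\varepsilon}\,\mathrm{OPT}_K$ with probability less than $1/4$.*

*Proof.* Use the construction of Section 4.2, and put $\tau=\lceil n^{3\varepsilon/4}\rceil$. For large $b$,

$$
2qr^2\le\tau\le\ell,\qquad n^{1-\varepsilon}\kappa\tau\le\ell/4,\qquad \exp\Big(n^{\varepsilon/2}-\frac{\tau}{8r}\Big)\le\frac18. \tag{6}
$$

*The hidden design.* Choose a uniform random $\tau$-subset $P\subseteq V$. Enlarge every $\mathcal G_j$ by also accepting the sets whose projection contains $P$. Call the resulting station system $\mathcal A^P$.

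The incidence matrix of $\Pi_j\cup\{P\}$ is totally unimodular, because each element lies in one block and in at most one further set, namely $P$. By Lemmas 2.2 and 4.2(c), $\mathcal A^P$ has nominal gap at most $(K+1)/k$.

Every cut of an enlarged backup contains all copies of some element of $P$. By Lemma 4.2(b), the design $H\cup(P\times[\kappa])$ is therefore $K$-resilient. Thus $\mathrm{OPT}_K\le\kappa\tau$, and by (6) a successful output has cost at most $\ell/4$.

*A single query.* Fix an optimal answer for $\mathcal A^0$ to each possible query. We claim that each query determines a set $Y\subseteq V$ of size $b$ such that this answer is also optimal for $\mathcal A^P$ whenever $|P\cap Y|\ge qr$.

Consider first a cut query. Every cut of $\mathcal A^P$ is a cut of $\mathcal A^0$, so it suffices that the answer remains a cut. If the answer contains a set of type 2, this always holds. Otherwise, it contains $H_j\cup(Y\times[\kappa])$ for some $j$ and some set $Y$ with one element from each block of $\Pi_j$. This remains a cut as soon as $P$ meets $Y$.

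Now consider a query for an operable set. Let $\omega_v$ be the least weight of a copy of $v$. Let $Y$ consist of $b$ elements with the largest values of $\omega$, and let $\mu=\min_{v\in Y}\omega_v$. At most $b-1$ elements have $\omega_v>\mu$. Hence every $\Pi_j$ has a block of $\omega$-weight at most $r\mu$.

If $A\in\mathcal A^P\setminus\mathcal A^0$, then the projection of $A\cap L$ contains $P$. So $|P\cap Y|\ge qr$ implies $w(A\cap L)\ge qr\mu$. Replace $A\cap L$ by cheapest copies of one such block for each of the at most $q$ stations that are down. The result lies in $\mathcal A^0$ and has no larger weight. This proves the claim.

The variable $|P\cap Y|$ is hypergeometric with mean $\tau/r\ge2qr$. The Chernoff bound, which also holds for sampling without replacement [15], gives

$$\Pr[\,|P\cap Y|<qr\,]\le e^{-\tau/(8r)}.$$

*The whole run.* Let the oracles for $\mathcal A^P$ return the fixed answer for $\mathcal A^0$ whenever that answer is valid. Fix the random choices of the algorithm and simulate it on $\mathcal A^0$, up to the query limit. The queries and any output $D$ of this simulation are independent of $P$. By (6), the actual run differs from it with probability at most $1/8$.

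If $c(D)\le\ell/4$, then by (5) the projection of $D\cap L$ contains no block of some $\Pi_j$. By Lemma 4.2(a), $D$ can then be $k$-resilient for $\mathcal A^P$ only if this projection contains $P$. That has probability at most $4^{-\tau}\le1/16$.

The overall success probability is thus less than $1/4$. By averaging, the same holds for some fixed $P$. □

*Remark 2.* The proof also limits dual bounds. After at most $\exp(n^{\varepsilon/2})$ calls on $\mathcal A^0$, all answers are consistent with some $\mathcal A^P$. Inequalities whose validity follows from these answers cannot prove a bound above $\kappa\tau$, although the optimum exceeds $\ell/4$.

There is also a hardness result for explicitly given systems. In *Min-Rep*, both sides of a bipartite graph are partitioned into groups. One seeks a smallest vertex set that contains both ends of some edge between every two adjacent groups. For every $\varepsilon\in(0,1)$, this problem has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$ [18].

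**Corollary 4.5.** *For every fixed $k\ge1$, the same hardness holds for $k$-resilient design in explicitly given systems that have nominal gap at most $1+1/k$ and a polynomial-time exact nominal solver.*

*Proof.* Take $K=k$, let $L$ be the vertex set, and create one station for each pair of adjacent groups. Let $\mathcal G_j$ consist of the vertex sets containing an edge between the $j$-th pair. It is ideal by Lemma 2.2. Use cost 0 on $H$ and cost 1 on $L$.

By Lemma 4.2, the nominal gap is at most $1+1/k$. Moreover, every $k$-resilient design contains a Min-Rep solution, and every Min-Rep solution together with $H$ is $k$-resilient.

To solve the nominal problem, compare the following candidates. The first takes a cheapest component of every station. For each $j$, another takes $H\setminus H_j$ and a cheapest edge for $\mathcal G_j$. □

## 5 Strength of the Formulations

### 5.1 Tightness Below the Threshold

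We start with an ideal system whose smallest cuts encode perfect matchings. Recall that a *$T$-join* is an edge set whose odd-degree nodes are exactly $T$. A *$T$-cut* is the set of edges leaving a node set that contains an odd number of nodes of $T$.

We use two classical facts for graphs that have a $T$-join; see [11] and [21, Chapter 29]. An edge set meets all $T$-cuts if and only if it contains a $T$-join. Moreover, the polyhedron $\{z\ge0:z(J)\ge1\text{ for all $T$-joins }J\}$ is integral. Thus the edge sets containing a $T$-cut form an ideal system, whose cuts are the supersets of $T$-joins.

For integers $p\ge1$ and $r\ge0$, define a graph $G_{p,r}$ as follows. It has nodes $v_i,w_i$ for $i\in[2p]$, nodes $a_j,b_j$ for $j\in[p]$, and edges

$$
L=\{v_iw_i:i\in[2p]\},\qquad H=\{w_ia_j,\ v_ib_j: i\in[2p],\ j\in[p]\}.
$$

Add a set $R$ of $r$ isolated edges on new nodes. Let $T$ consist of all nodes except the $w_i$.

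**Lemma 5.1.** *Every $T$-join $J$ contains $R$ and satisfies*

$$|J\cap H|\ge2p,\qquad |J\cap H|+|J\cap L|\ge3p.$$

*For every $p$-subset $L'\subseteq L$, there is a $T$-join $J$ with $J\cap L=L'$ and $|J\cap H|=2p$.*

*Proof.* Clearly $R\subseteq J$. The node sets $\{v_i,w_i\}$ define $2p$ disjoint $T$-cuts inside $H$, which gives the first inequality. The $3p$ nodes $v_i$ and $a_j$ belong to $T$ and are pairwise nonadjacent, which gives the second.

Given $L'$, match the $a_j$ to the nodes $w_i$ covered by $L'$, and match the $b_j$ to the nodes $v_i$ not covered by $L'$. Together with $L'\cup R$, these edges form the required $T$-join. □

**Theorem 5.2.** *For every rational $\rho\ge1$, there is a constant $\gamma_\rho>0$ with the following property. For all $1\le k\le K$ with $s=K+1-\rho k>0$, there is a system with $m=0$ and nominal gap at most $\rho$, together with costs, such that $0<\mathrm{LP}_K<\infty$ and*

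$$
\mathrm{OPT}_k\ge\gamma_\rho\,\frac ks\,\mathrm{LP}_K .
$$

*Proof.* Write $\rho=h/g$ in lowest terms, and write $k=2gp+r$ with $0\le r<2g$. The number

$$\sigma=K+1-2hp-r=s+(\rho-1)r$$

is a positive integer. Since $s\ge1/g$, we have $\sigma\le s+2h\le(1+2gh)s$.

*Case $p<\sigma$.* Here $k<2g\sigma\le2g(1+2gh)s$. Take $K+1$ unit-cost components, any one of which is operable. This system is ideal, and

$$
\frac{\mathrm{OPT}_k}{\mathrm{LP}_K}=\frac{k+1}{s+\rho k}\ge\frac{k/s}{1+2h(1+2gh)}.
$$

*Case $p\ge\sigma$.* Start with $G_{p,r}$. Each edge of $L$ is a component of cost 1, and each edge of $R$ is a component of cost 0. Replace each edge of $H$ by its own copy of a system, called a *module*, with three properties:

1. Its nominal gap is at most $\rho$.
2. Some vector $\xi$ with entries in $[0,1]$ and cost at most $s/|H|$ gives every cut of the module value at least $h$.
3. Every subset of cost less than $p+1$ meets some cut of the module in at most $g$ components.

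If $\rho=1$, a single component of cost zero is such a module. If $\rho>1$, apply Theorem 4.3 with parameters $(g,h-1)$ in place of $(k,K)$. Scale the costs so that $\mathrm{OPT}_g=p+1$, which gives property 3 by (1). For sufficiently large $b$, property 2 holds as well.

Regard the edges of $L\cup R$ as one-component systems. Call a set operable if the edges whose systems it makes operable contain a $T$-cut. The cuts are then the supersets of the sets obtained by choosing a $T$-join and one cut for each of its edges.

To bound the nominal gap, let $w\ge0$ and $z\in Q$. For an edge $e$, let $w'_e$ be the least $w$-weight of an operable set of its system, and let $z'_e$ be the least $z$-value of one of its cuts. Then $z'(J)\ge1$ for every $T$-join $J$. Hence some $T$-cut has $w'$-weight at most $\sum_ew'_ez'_e$. By property 1, $w'_ez'_e$ is at most $\rho$ times the contribution of edge $e$ to $w^\top z$. So the nominal gap is at most $\rho$.

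Let $x$ equal $\xi$ on every module, 1 on $R$, and $\sigma/p\le1$ on $L$. By Lemma 5.1, a cut belonging to a $T$-join $J$ has value at least

$$
r+h|J\cap H|+\frac\sigma p|J\cap L|
\ \ge\ r+2hp+\frac\sigma p\big(|J\cap H|-2p+|J\cap L|\big)
\ \ge\ K+1.
$$

Thus $\mathrm{LP}_K\le2\sigma+s\le(3+4gh)s$.

A design of cost less than $p+1$ omits at least $p$ edges of $L$. By Lemma 5.1 and property 3, it meets some cut in at most $2gp+r=k$ components, so it is not $k$-resilient. Therefore

$$\mathrm{OPT}_k\ge p+1>\frac{k}{2g}.$$

Finally, $\mathrm{LP}_K\ge\mathrm{OPT}_k/n>0$. □

### 5.2 Safe Components

The second formulation of [20, Lemma 2.5] has the relaxation

$$
\mathrm{COV}_k=\min\{c^\top x:x\in[0,1]^E,\ x(B\setminus F)\ge1\text{ for all cuts $B$ and all }F\subseteq U,\ |F|\le k\}.
$$

It is dominated by $\mathrm{LP}_k$ if $m=0$, and the two are incomparable in general [20]. On ideal systems with safe components, the second formulation has the better worst-case dependence on $k$. The proof uses augmentation in phases, in the spirit of [14].

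**Theorem 5.3.** *Let $m$ be arbitrary, let the nominal gap be at most $\rho<1+1/k$, and put $s=k+1-\rho k$. Then*

$$
\mathrm{OPT}_k\le O\Big(\frac{k^2\log n}{s}\Big)\mathrm{LP}_k,
\qquad
\mathrm{OPT}_k\le O\Big(k\Big(\log k+\frac1s\Big)\log n\Big)\mathrm{COV}_k.
$$

*A design meeting the second bound is found with probability at least $1/2$ by $O(\log(k+1))$ applications of Theorem 3.2. For every $k\ge2$, some ideal system with safe components has gaps at least $(k+1)^2/4$ and $(k+1)/4$, respectively.*

*Proof.* The first bound follows from Theorem 3.2 and (2).

For the second, we maintain a design $D$ and a deficiency $d$ with this invariant: every cut contains a safe component of $D$ or at least $k+1-d$ failable components of $D$. Initially, $D=\emptyset$ and $d=k+1$.

While $d>0$, put $d'=\min\{\lfloor d/2\rfloor,k-1\}$. Set the costs on $D$ to zero, and apply Theorem 3.2 with parameters $(k-d',k)$ in place of $(k,K)$. Add the output to $D$ and replace $d$ by $d'$. If the output is $(k-d')$-resilient, the invariant is preserved.

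To bound $C^*$ in a phase, let $x$ attain $\mathrm{COV}_k$, and define

$$
z_e=\begin{cases}
1,&e\in D\cap S,\\
1/(k+1),&e\in D\cap U,\\
d\,x_e/(k+1),&e\in S\setminus D,\\
\min\{1,d\,x_e\}/(k+1),&e\in U\setminus D.
\end{cases}
$$

We check that $z\in Q$. It suffices to consider a cut $B$ with no safe component of $D$. Let $F=\{e\in B\cap U:z_e=1/(k+1)\}$. The invariant gives $|F|\ge k+1-d$. If $|F|\ge k+1$, then $z(B)\ge1$. Otherwise $x(B\setminus F)\ge1$, and

$$z(B)\ge\frac{|F|+d}{k+1}\ge1.$$

Hence $C^*\le d\,\mathrm{COV}_k/(k+1)$.

The slack in this phase is $s+\rho d'\ge s+d'$. Provided that all earlier phases succeeded, its expected cost is therefore

$$
O\Big(\frac{d}{s+d'}\,k\log n\Big)\mathrm{COV}_k.
$$

If $d'\ge1$, then $d\le3d'$. In the last phase, $d'=0$ and $d\le2$. Summing over the phases gives the stated order.

The values $k-d'$ are distinct positive integers, so some phase fails with probability at most $\sum_{i\ge1}4^{-i}=1/3$. Apply Markov's inequality to the cost incurred up to the first failure. With probability at least $1/2$, all phases succeed and the cost is at most six times the summed bound.

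For the lower bounds, use $G_{p,r}$ with $p=\lfloor k/2\rfloor$ and $r=k-2p$. Make $H\cup R$ failable with cost 0, and make $L$ safe with cost 1. By Lemma 5.1, $\mathrm{OPT}_k\ge p+1\ge(k+1)/2$.

The same lemma shows that every $T$-join has either at least $k+1$ failable edges, or exactly $k$ failable and at least $p$ safe edges. Set $x=1$ on the failable edges. The value $1/(p(k+1))$ on $L$ then gives $\mathrm{LP}_k\le2/(k+1)$. The value $1/p$ on $L$ gives $\mathrm{COV}_k\le2$. □

## 6 Conclusion

The nominal gap determines what generic resilient design can guarantee. For fixed $k$ and fixed $\rho<1+1/k$, logarithmically many operating states certify resilience, and the resilience inequalities are accurate up to a logarithmic factor. At $\rho=1+1/k$, neither these inequalities nor any method with polynomially many oracle calls can guarantee ratio $n^{1-\varepsilon}$. Better guarantees from that point on must use further structure of the application.

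Two questions remain open. We do not know whether the factor $\log n$ in the cost bound of Theorem 3.2 is necessary, even for ideal systems and $k=1$. We have also not bounded the nominal gaps of the water, truss and gas models in [20]. Formulation (3) produces only resilient designs for these models, but its exactness is guaranteed only below the threshold.

## References

[1] D. Adjiashvili, V. Bindewald, and D. Michaels. Robust assignments via ear decompositions and randomized rounding. In *Proc. ICALP*, 2016.

[2] D. Adjiashvili, F. Hommelsheim, M. Mühlenthaler, and O. Schaudt. Fault-tolerant edge-disjoint paths – beyond uniform faults. arXiv:2009.05382, 2020.

[3] D. Adjiashvili, S. Stiller, and R. Zenklusen. Bulk-robust combinatorial optimization. *Mathematical Programming*, 149:361–390, 2015.

[4] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

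[5] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20:343–352, 2002.

[6] P. Chalermsook, F. Grandoni, and B. Laekhanukit. On survivable set connectivity. In *Proc. SODA*, 2015.

[7] C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng, and W. Zhu. From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. arXiv:2407.01904, 2024.

[8] Q. Chen, B. Laekhanukit, C. Liao, and Y. Zhang. Survivable network design revisited: group-connectivity. arXiv:2204.13648, 2022.

[9] G. Cornuéjols. *Combinatorial Optimization: Packing and Covering*. SIAM, 2001.

[10] M. Dinitz and R. Krauthgamer. Fault-tolerant spanners: better and simpler. In *Proc. PODC*, 2011.

[11] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[12] K. Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786, 2019.

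[13] A. M. H. Gerards and M. Laurent. A characterization of box 1/d-integral binary clutters. *Journal of Combinatorial Theory, Series B*, 65:186–207, 1995.

[14] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *Proc. SODA*, 1994.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[16] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[17] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71:495–505, 2005.

[18] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30:432–450, 2001.

[19] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25:319–324, 1978.

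[20] M. E. Pfetsch and A. Schmitt. A generic optimization framework for resilient systems. Preprint, May 2021.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[22] M. Singh. Integrality gap of the vertex cover linear programming relaxation. *Operations Research Letters*, 47:288–290, 2019.

[23] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40:1715–1737, 2011.

[24] J. Zhao, B. Tao, and M. Xiao. Exact algorithms for capacitated $(p,q)$-flexible $s$–$t$ connectivity with nonlinear costs and multiple budgets. arXiv:2612.36151, 2026.
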